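\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title[Approximate Pareto sets]{The size of approximate Pareto sets in quasiconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
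Given quasiconvex functions $f_1,\dots,f_N$ on a closed convex subset $K$ of the unit ball of a Banach space $X$, say that $y$ $\epsilon$-dominates $x$ if, for every $i$, the point $y$ is within distance $\epsilon$ of the set $\{f_i\leq f_i(x)\}$. No continuity is assumed. We study the number $Q_X(N,\epsilon)$ of points needed, in the worst case, to $\epsilon$-dominate every point of $K$. It is finite for all $N$ and $\epsilon$ if and only if $X$ is superreflexive, and then it is polynomial in $N$ for fixed $\epsilon$. Our main result concerns infinite-dimensional UMD spaces whose best cotype $q$ is attained, such as Hilbert spaces and $L_p$, $1<p<\infty$. For $N\geq2$ and $\epsilon\leq 1/8$, up to constants depending only on $X$, the number $\log Q_X(N,\epsilon)$ equals $N^{1-1/q}/\epsilon$ if $N\leq\epsilon^{-q}$, and $\epsilon^{-q}(1+\log(N\epsilon^q))$ otherwise. The proof combines a random choice of the objectives with a martingale inequality. An example shows that UMD cannot be replaced by uniform convexity.
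\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the number of points needed to approximate all the solutions of a multiobjective optimization problem in a Banach space. Our starting point is a theorem of Beauzamy and Enflo \cite[Theorem~1, p.~28]{BE}. It concerns differentiable functions $f_1,\dots,f_N$ on a uniformly convex space which satisfy, among other conditions, a uniform convexity inequality. It states that each Pareto Optimum point is close, on average, to the minimum point of the mean of $n$ of the functions, drawn at random. There are at most $N^n$ such minimum points, so a short list of points approximates the whole Pareto set. De Bernardi, Miglierina, Molho and Somaglia \cite{DMMS} replaced the uniform convexity of the functions by the small diameter property. Their estimate comes from the compactness of the Pareto set, and so it depends on the functions. We ask what remains when all the analytic assumptions on the objectives are removed, and how long the list must then be.

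Let $K$ be a closed convex subset of the unit ball of $X$. We only suppose that $f_1,\dots,f_N\colon K\to\R$ are quasiconvex, i.e., that the sets
\[
L_i(x)=\{z\in K\colon f_i(z)\leq f_i(x)\}
\]
are convex. Pareto optimality depends only on these sets, and not on the scale on which each objective is measured. We use a notion of approximation with the same feature: a set $S\subset K$ is an \emph{$\epsilon$-Pareto set} if for each $x\in K$ some $y\in S$ is within distance $\epsilon$ of each of $L_1(x),\dots,L_N(x)$. Let $Q_X(N,\epsilon)$ be the least number such that every problem of this kind has an $\epsilon$-Pareto set with at most that many points.

In Theorem~\ref{t:super} we show that these numbers are all finite exactly when $X$ has an equivalent uniformly convex norm. In that case each Pareto Optimum point is approximated, in the above sense, by a point determined by $n$ suitably chosen objectives, where $n$ depends only on $X$ and $\epsilon$. In a Hilbert space this argument gives about $N^{1/\epsilon^2}$ points, which is far too many unless $N$ is large. Our main result, Theorem~\ref{t:main}, shows that for $N\geq2$ and $\epsilon\leq1/8$
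\[
\log Q_{\ell_2}(N,\epsilon)\asymp
\begin{cases}
\sqrt N/\epsilon & \text{if } N\leq\epsilon^{-2},\\[2pt]
\epsilon^{-2}\bigl(1+\log(N\epsilon^2)\bigr) & \text{if } N\geq\epsilon^{-2}.
\end{cases}
\]
It gives the corresponding formula in every infinite-dimensional UMD space whose best cotype is attained. In particular, for a fixed number of objectives the order is $1/\epsilon$ in all these spaces, whatever their modulus of convexity. The upper estimates are existence results, and the points of $S$ need not be Pareto optimal themselves.

Let us describe the closest earlier work. Approximate Pareto sets are usually defined through the values of the objectives. The general bound of Papadimitriou and Yannakakis \cite{PY} depends on the range of these values and is exponential in $N$. For convex sets of values, the dependence on the range was removed in \cite{CLMQZ}, with a bound that is still exponential in $N$. For linear objectives, approximating the values is a question on entropy numbers, where the second line of our formula is familiar from \cite{Sc,Ca}. The case of two objectives in a Hilbert space is essentially equivalent to the computation of the optimal margin of half-intervals in \cite{FSSS}. Distances to several convex sets are also the measure of error in the no-dimensional Helly theorems \cite{ABMT,Iv1,Iv2}. These produce one point for one family of sets, whereas we need few points for all the families $(L_i(x))_i$ at once.

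Section~\ref{s:notation} collects the results that we use. Section~\ref{s:super} contains the characterization of superreflexivity and the lower estimates. The upper estimate is proved in Section~\ref{s:main}, where the main new ingredient is Lemma~\ref{l:key}. We conclude by showing that the main theorem fails in some uniformly convex spaces (Example~\ref{e:uc}), and that its lower estimate persists for convex objectives (Remark~\ref{r:convex}).

\section{Notation and preliminaries}\label{s:notation}

Throughout, $X$ is a real Banach space with closed unit ball $B_X$. The letters $C,c$ denote positive constants that depend only on $X$ and on the exponent $q$ below, and may change from line to line. We put $\Sigma_N=\{t\in[0,1]^N\colon\sum_it_i=1\}$. For the notions not defined here see \cite{HNVW,PiB}.

\subsection{Geometrical properties of Banach spaces}

Call a sequence $x_1,\dots,x_M$ in $B_X$ \emph{$\theta$-separated} if
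\[
\dist\bigl(\conv\{x_1,\dots,x_j\},\conv\{x_{j+1},\dots,x_M\}\bigr)\geq\theta\qquad(1\leq j<M).
\]

\begin{theorem}[James \cite{Ja}, Pisier \cite{Pi}]\label{t:JP}
If $X$ is not superreflexive, it contains arbitrarily long $\theta$-separated sequences for every $\theta<1$. If $X$ is superreflexive, there are $s\geq2$ and an equivalent norm $|\cdot|\leq\|\cdot\|$ such that $\psi=|\cdot|^s$ satisfies
\begin{equation}\label{e:psi}
\psi\Bigl(\frac{x+y}2\Bigr)\leq\frac{\psi(x)+\psi(y)}2-c\|x-y\|^s\qquad(x,y\in X).
\end{equation}
\end{theorem}

Type and cotype are meant in the sense of Rademacher, and $q(X)$ is the infimum of the cotypes of $X$. If $X$ is infinite-dimensional and $q=q(X)<\infty$, then $\ell_q$, and hence $L_q$, is finitely representable in $X$ \cite{MP}. If $X$ has type $p>1$ and $Y_1,\dots,Y_n$ are independent copies of a random variable $Y$ with finitely many values in $B_X$, symmetrization gives Maurey's estimate
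\begin{equation}\label{e:maurey}
\E\Bigl\|\frac1n\sum_{j=1}^nY_j-\E Y\Bigr\|\leq Cn^{\frac1p-1}.
\end{equation}

\begin{theorem}[Ivanov {\cite[Theorem~1.1]{Iv2}}]\label{t:helly}
Let $2\leq q<\infty$ and let $X^*$ have type $q/(q-1)$. If any $n$ members of a finite family of convex sets in $X$ have a common point in $B_X$, then some point of $X$ is within distance $Cn^{-1/q}$ of all the members.
\end{theorem}

We denote by $\|\cdot\|_2$ the norm of the space $L_2(X)$ over a probability space. For a finite sequence $(h_m)$ in $L_2(X)$ we put
\[
\|(h_m)\|_R=\Bigl(\E_r\Bigl\|\sum_mr_mh_m\Bigr\|_2^2\Bigr)^{1/2},
\]
where the $r_m$ are independent random signs. By the contraction principle, this norm does not increase if terms are deleted or multiplied by indicator functions. Two sequences adapted to a filtration $(\mathcal H_m)$ are \emph{tangent} if, for every $m$, their $m$-th terms have the same conditional distribution given $\mathcal H_{m-1}$.

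The space $X$ is \emph{UMD} if $\|\sum_m\pm h_m\|_2\leq C\|\sum_mh_m\|_2$ for all martingale difference sequences $(h_m)$ in $L_2(X)$ and all signs. The following facts can be found in \cite{HNVW}.

\begin{theorem}\label{t:umd}
Let $X$ be a UMD space of cotype $q\in[2,\infty)$.
\begin{enumerate}[(i)]
\item $X$ is superreflexive and has some type $p\in(1,2]$. The space $L_2(X)$ has type $p$ and cotype $q$, and $X^*$ has type $q/(q-1)$.
\item For martingale differences, $c\|\sum_mh_m\|_2\leq\|(h_m)\|_R\leq C\|\sum_mh_m\|_2$.
\item For every filtration, $\|(\E[h_m|\mathcal H_m])\|_R\leq C\|(h_m)\|_R$.
\item If $(h_m)$ and $(h'_m)$ are tangent, then $\|(h'_m)\|_R\leq C\|(h_m)\|_R$.
\end{enumerate}
\end{theorem}

Here (iii) is Bourgain's version of Stein's inequality, and (iv) is McConnell's theorem \cite{Mc} applied to the tangent martingale differences $(r_mh_m)$ and $(r_mh'_m)$.

\subsection{Quasiconvex multiobjective optimization problems}

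A \emph{problem} in $X$ consists of a nonempty closed convex set $K\subset B_X$ and quasiconvex functions $f_1,\dots,f_N\colon K\to\R$. The sets $L_i(x)$ are defined as in the introduction.

\begin{definition}
A point $y\in K$ \emph{$\epsilon$-dominates} $x\in K$ if $\dist(y,L_i(x))\leq\epsilon$ for all $i$. A set $S\subset K$ is an \emph{$\epsilon$-Pareto set} if each $x\in K$ is $\epsilon$-dominated by a point of $S$. By $Q_X(N,\epsilon)\in\N\cup\{\infty\}$ we denote the supremum, over all problems with $N$ objectives, of the least cardinality of an $\epsilon$-Pareto set.
\end{definition}

Adding constant objectives shows that $Q_X(N,\epsilon)$ is nondecreasing in $N$.

\begin{remark}
Under further assumptions, $\epsilon$-domination gives the usual kinds of approximation. If the $f_i$ are $\Lambda$-Lipschitz and $y$ $\epsilon$-dominates $x$, then $f_i(y)\leq f_i(x)+\Lambda\epsilon$ for all $i$. Suppose moreover that $x$ minimizes $u_t=\sum_it_if_i$ on $K$, where $t\in\Sigma_N$, and that $u_t$ satisfies an inequality of the form \eqref{e:psi} on $K$, as in \cite{BE}. Then $2c\|x-y\|^s\leq\Lambda\epsilon$.
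\end{remark}

\section{Finite approximate Pareto sets and superreflexivity}\label{s:super}

We start with the basic obstruction to small $\epsilon$-Pareto sets.

\begin{lemma}\label{l:two}
Let $x_1,\dots,x_M$ be $\theta$-separated. There is a problem with two objectives on $K=\conv\{x_1,\dots,x_M\}$ in which, for $\epsilon<\theta/2$, no point $\epsilon$-dominates two of the $x_j$. In particular, $Q_X(2,\epsilon)\geq M$.
\end{lemma}

\begin{proof}
Put
\begin{align*}
f_1(x)&=\min\bigl\{j\colon x\in\conv\{x_1,\dots,x_j\}\bigr\},\\
f_2(x)&=-\max\bigl\{j\colon x\in\conv\{x_j,\dots,x_M\}\bigr\}.
\end{align*}
These functions are quasiconvex, and $\dist(L_1(x_j),L_2(x_k))\geq\theta$ for $j<k$.
\end{proof}

The upper estimate in the next theorem adapts the perceptron argument, which is also used in \cite{ABMT,Iv1}.

\begin{theorem}\label{t:super}
The following assertions are equivalent.
\begin{enumerate}[(i)]
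\item $X$ is superreflexive.
\item There are $C,s$ such that $Q_X(N,\epsilon)\leq2N^{C\epsilon^{-s}}$ for all $N\geq2$ and $\epsilon>0$.
\item $Q_X(2,\epsilon)<\infty$ for some $\epsilon\in(0,1/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Lemma~\ref{l:two} and Theorem~\ref{t:JP}. Assume (i), and let $\psi$ be as in \eqref{e:psi}. For a nonempty convex set $D\subset K$, let $y_D$ be the minimum point of $\psi$ on $\overline D$, and put
\[
D^i=\{x\in D\colon\dist(y_D,L_i(x))>\epsilon\}\qquad(i=1,\dots,N).
\]
The set $D^i$ is convex. Indeed, if $z$ lies between $x,x'\in D^i$, then $L_i(z)$ is contained in $L_i(x)$ or in $L_i(x')$. Each $x\in D^i$ satisfies $\|x-y_D\|>\epsilon$ and $(x+y_D)/2\in\overline D$, so \eqref{e:psi} gives
\[
\psi(x)\geq\psi(y_D)+2c\epsilon^s .
\]
Consider the tree with root $K$ in which the successors of $D$ are the nonempty sets $D^i$. Since $0\leq\psi\leq1$ on $K$, its height $n$ is at most $1/(2c\epsilon^s)$, and it has at most $2N^n$ nodes. Given $x\in K$, take a deepest node $D$ containing $x$. Then $x$ belongs to no $D^i$, which means that $y_D$ $\epsilon$-dominates $x$.
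\end{proof}

Each point $y_D$ is determined by the list of at most $n$ objectives leading from $K$ to $D$. This is the form that the principle of \cite{BE} takes for arbitrary quasiconvex functions.

We turn to the lower estimates. For $q\in[2,\infty)$ define
\[
\Phi_q(N,\epsilon)=
\begin{cases}
N^{1-1/q}/\epsilon & \text{if } N\leq\epsilon^{-q},\\[2pt]
\epsilon^{-q}\bigl(1+\log(N\epsilon^q)\bigr) & \text{if } N\geq\epsilon^{-q}.
\end{cases}
\]
We shall use the inequalities
\begin{equation}\label{e:Phi}
\Phi_q(N,\epsilon/2)\leq2^q\Phi_q(N,\epsilon),\qquad\sum_{k\geq0}\Phi_q(N,2^k\epsilon)\leq C\Phi_q(N,\epsilon).
\end{equation}
The first holds because $\epsilon^q\Phi_q(N,\epsilon)$ is nondecreasing in $\epsilon$. In the second, the ratio of consecutive terms is $1/2$ in the first range, at most $(1+\log4)/4<1$ in the second range, and at most $1$ at the transition.

The next lemma uses the classical dyadic decomposition of Rademacher and Menshov.

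\begin{lemma}\label{l:dyadic}
For $h\in\N$ there are linearly independent unit vectors $x_1,\dots,x_{2^h}$ in $\ell_2$ and functionals $g_j$ $(1\leq j<2^h)$ of norm at most $h$ such that $g_j(x_k)=1$ for $k\leq j$ and $g_j(x_k)=0$ for $k>j$. In particular, $(x_k)$ is $1/h$-separated.
\end{lemma}

\begin{proof}
Let $(e_I)$ be orthonormal vectors indexed by the dyadic subintervals of $\{1,\dots,2^h\}$ of lengths $1,2,\dots,2^{h-1}$, and put $x_k=h^{-1/2}\sum_{I\ni k}e_I$. The intervals of length $1$ give the linear independence. Write $\{1,\dots,j\}$ as a disjoint union of at most $h$ of the intervals, and let $g_j$ be $h^{1/2}$ times the sum of the corresponding $e_I$.
\end{proof}

\begin{proposition}\label{p:lower}
Let $X$ be infinite-dimensional with $q=q(X)<\infty$. Then $\log Q_X(N,\epsilon)\geq c\,\Phi_q(N,\epsilon)$ for all $N\geq2$ and $0<\epsilon\leq1/8$.
\end{proposition}

\begin{proof}
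Each finite-dimensional subspace $E$ of $L_q$ admits a linear map $A\colon E\to X$ with $\|x\|/2\leq\|Ax\|\leq\|x\|$, and so $Q_X(N,\epsilon)\geq Q_E(N,2\epsilon)$. By \eqref{e:Phi}, it suffices to construct suitable problems in such subspaces for $\epsilon\leq1/4$. Recall that $\ell_q^n(\ell_2)$ embeds isometrically in $L_q$. Put $\nu=\epsilon^{-q}$ and
\[
n=\min\bigl\{\lfloor N/2\rfloor,\lfloor(4\epsilon)^{-q}\rfloor\bigr\}\geq1,\qquad h=\bigl\lfloor n^{-1/q}/(4\epsilon)\bigr\rfloor\geq1 .
\]
Apply Lemma~\ref{l:two} to the vectors $n^{-1/q}x_k$, with $x_k$ from Lemma~\ref{l:dyadic}. They are $4\epsilon$-separated. The product of $n$ copies of the resulting problem is a problem in $\ell_q^n(\ell_2)$ with $2n\leq N$ objectives. Consider the $2^{hn}$ points all of whose components are among the vectors $n^{-1/q}x_k$. Any two of them differ in some component, so no point $\epsilon$-dominates both. Hence every $\epsilon$-Pareto set $S$ satisfies
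\begin{equation}\label{e:low1}
\log|S|\geq hn\log2\geq c\,\min\{N,\nu\}^{1-1/q}/\epsilon .
\end{equation}
This settles the case $N\leq\nu$.

Let $N>\nu$. On the unit ball of $\ell_q^N$, let $f_i$ be $0$ where the $i$-th coordinate is at least $2\epsilon$, and $1$ elsewhere. Put $k=\lfloor(2\epsilon)^{-q}\rfloor$ and consider the vectors $2\epsilon\one_I$ with $|I|=k$. A point that $\epsilon$-dominates $2\epsilon\one_I$ has coordinates at least $\epsilon$ on $I$, and a point of the ball has at most $\nu$ such coordinates. Hence every $\epsilon$-Pareto set of this problem satisfies
\[
\log|S|\geq\log\left[\binom Nk\Big/\binom{\lfloor\nu\rfloor}k\right]\geq k\log(N/\nu)\geq c\,\nu\log(N/\nu).
\]
The right-hand side of \eqref{e:low1} now equals $c\nu$, and the larger of the two bounds gives the assertion.
\end{proof}

\section{Approximation of the solutions in UMD spaces}\label{s:main}

We can now state our main result.

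\begin{theorem}\label{t:main}
Let $X$ be a UMD space of cotype $q\in[2,\infty)$. Then
\[
\log Q_X(N,\epsilon)\leq C\,\Phi_q(N,\epsilon)\qquad(N\geq2,\ 0<\epsilon\leq1/8).
\]
If moreover $X$ is infinite-dimensional and $q=q(X)$, then also $\log Q_X(N,\epsilon)\geq c\,\Phi_q(N,\epsilon)$ in the same range.
\end{theorem}

Both estimates apply to $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, with $q=\max\{p,2\}$. The upper estimate passes to subspaces, so it holds in all Euclidean spaces with a constant independent of the dimension.

The lower estimate is Proposition~\ref{p:lower}. For the upper one we repeatedly cut a finite set of points according to objectives drawn at random, as in a $k$-d tree \cite{Be}. At each step we compare the barycenter of the current cell with a point in the convex hull of an adjacent piece which is better for the objective just drawn. Adding the norms of the $T$ differences so obtained would give a mean error of order $T^{-1/q}$. To reach the order $N^{1-1/q}/T$ the differences must cancel, and the next lemma provides weights for which they do. It is in the spirit of Figiel's estimates for shifts of the Haar system \cite{Fi}. Until the end of the proof, $X$ is a UMD space of cotype $q$ and type $p>1$.

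Let $B\geq2$ and $T\geq1$ be integers. On $\Omega=\{0,1,2,\dots\}^T$ consider the probability for which the coordinates $w_1,\dots,w_T$ are independent and
\[
\mathbb P(w_k=j)=\beta(1-\beta)^j,\qquad\text{where }\beta=1/B.
\]
Let $\E_k$ be the conditional expectation given $w_1,\dots,w_k$, and put $d_k=\E_k-\E_{k-1}$. Given a nonempty set $J=\{k_1<\dots<k_n\}\subset\{1,\dots,T\}$, let $\chi_m$ be the indicator function of $\{w_{k_m}=0\}$. For a function $h$ on $\Omega$, let $\sigma_mh$ be the function obtained by substituting $w_{k_m}+1$ for $w_{k_m}$. Define
\[
\rho_n=1,\qquad\rho_{m-1}=1-\beta+\chi_m\rho_m\qquad(m=n,\dots,1).
\]
Each $\rho_m$ is positive, has mean $1$, and depends only on the coordinates $w_{k_l}$ with $l>m$.

\begin{lemma}\label{l:key}
The integer $B$ can be chosen, depending only on $X$, so that for all $T$, all $J$ and all bounded $F\colon\Omega\to X$
\[
\Bigl\|\sum_{m=1}^n\bigl(\sigma_m\E_{k_m}(\rho_mF)-\E_{k_m-1}F\bigr)\Bigr\|_2\leq C\Bigl\|\sum_{k\in J}d_kF\Bigr\|_2 .
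\]
\end{lemma}

\begin{proof}
Put $k_0=0$, $k_{n+1}=T+1$, and
\begin{align*}
P_m&=\E_{k_m}(\rho_mF)-\E_{k_m}F&&(0\leq m\leq n),\\
V_m&=\E_{k_m}(\rho_mF)-\E_{k_m-1}F=P_m+d_{k_m}F&&(1\leq m\leq n).
\end{align*}
Then $P_n=0$, and we have to estimate $\sum_m\sigma_mV_m$. All the sequences below are indexed by $m=1,\dots,n$.

\emph{Step 1: reduction to a martingale.} The variable $\chi_m$ has mean $\beta$ and is independent of the coordinates before $w_{k_m}$. Hence the recursion for $\rho_{m-1}$ gives
\begin{equation}\label{e:P}
P_{m-1}=\E_{k_{m-1}}\bigl(\chi_m\E_{k_m}(\rho_mF)-\beta F\bigr)=\E_{k_{m-1}}(\chi_mV_m).
\end{equation}
Since $\mathbb P(w_k=j+1)=(1-\beta)\mathbb P(w_k=j)$, we also have
\[
(1-\beta)\E_{k_{m-1}}\sigma_mV_m=\E_{k_{m-1}}\bigl((1-\chi_m)V_m\bigr)=\E_{k_{m-1}}P_m-P_{m-1}.
\]
Therefore the functions
\[
(1-\beta)\sigma_mV_m-P_m+P_{m-1}
\]
are martingale differences with respect to $(\E_{k_m})$. Their sum is $(1-\beta)\sum_m\sigma_mV_m+P_0$. Both $\|P_0\|_2$ and $\|(P_m)\|_R$ are at most $\|(P_{m-1})\|_R$, so Theorem~\ref{t:umd}(ii) yields
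\begin{equation}\label{e:step1}
\Bigl\|\sum_m\sigma_mV_m\Bigr\|_2\leq C\bigl(\|(\sigma_mV_m)\|_R+\|(P_{m-1})\|_R\bigr).
\end{equation}

\emph{Step 2: removing the shift.} Enlarge the probability space by independent variables $\xi_1,\dots,\xi_n$, uniform on $\{1,\dots,B\}$ and independent of $w$. Let $\mathcal H_m$ be generated by $\xi_1,\dots,\xi_m$ and the $w_k$ with $k<k_{m+1}$. Denote by $V_m^j$ the function obtained from $V_m$ by setting $w_{k_m}=j$. It is $\mathcal H_{m-1}$-measurable.

Given $\mathcal H_{m-1}$, each of $\one_{\{\xi_m\neq1\}}\sigma_mV_m$ and $(1-\chi_m)V_m$ has the distribution that puts mass $\beta$ at $0$ and mass $\beta(1-\beta)^j$ at $V_m^j$, $j\geq1$. So the two sequences are tangent. Averaging over the $\xi_m$ and using Theorem~\ref{t:umd}(iv), we get
\begin{equation}\label{e:step2}
(1-\beta)\|(\sigma_mV_m)\|_R\leq\|(\one_{\{\xi_m\neq1\}}\sigma_mV_m)\|_R\leq C\|(V_m)\|_R .
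\end{equation}

\emph{Step 3: the choice of $B$.} For $a=1,\dots,B$ put $G_a=\sum_mr_m\one_{\{\xi_m=a\}}V_m^0$, regarded as a function of $r$, $\xi$ and $w$. The sequence $(\one_{\{\xi_m=a\}}V_m^0)$ is tangent to $(\chi_mV_m^0)=(\chi_mV_m)$, so $\|G_a\|_2\leq C\|(V_m)\|_R$. For any signs, $\sum_a\pm G_a$ has the same distribution as $\sum_mr_mV_m^0$. As $L_2(X)$ has type $p$, it follows that
\[
\|(V_m^0)\|_R\leq C\Bigl(\sum_a\|G_a\|_2^p\Bigr)^{1/p}\leq CB^{1/p}\|(V_m)\|_R .
\]
By \eqref{e:P} we have $P_{m-1}=\beta\,\E_{k_{m-1}}V_m^0$. Thus Theorem~\ref{t:umd}(iii) gives
\[
\|(P_{m-1})\|_R\leq CB^{\frac1p-1}\|(V_m)\|_R,
\]
with $C$ independent of $B$. Fix $B$ so large that $CB^{1/p-1}\leq1/2$. Then
\[
\|(V_m)\|_R\leq\|(d_{k_m}F)\|_R+\tfrac12\|(V_m)\|_R .
\]
Consequently $\|(P_{m-1})\|_R\leq\|(V_m)\|_R\leq C\|\sum_{k\in J}d_kF\|_2$, and we conclude by \eqref{e:step1} and \eqref{e:step2}.
\end{proof}

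We shall apply the lemma to a finite model of a problem. A \emph{configuration} is a finite nonempty family $(a_u)_{u\in U}$ in $B_X$ together with $N$ linear orders $\preceq_1,\dots,\preceq_N$ on $U$. We put
\[
A=\conv\{a_u\colon u\in U\},\qquad A_i(u)=\conv\{a_{u'}\colon u'\preceq_iu\},
\]
and we say that $y$ \emph{$\epsilon$-serves} $u$ if $\dist(y,A_i(u))\leq\epsilon$ for all $i$.

\begin{lemma}\label{l:average}
For every configuration and every $T\in\N$ there is $H\subset A$ with $|H|\leq e^{CT}$ such that, for at least half of the indices $u$,
\begin{equation}\label{e:average}
\min_{y\in\conv H}\ \frac1N\sum_{i=1}^N\dist(y,A_i(u))\leq C\,\frac{N^{1-1/q}}T .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the uniform probability on $U\times[0,1)$, and extend each order lexicographically to this set. For $v=(u,s)$ write $a(v)=a_u$ and $A_i(v)=A_i(u)$. Since $\mu$ has no atoms, a set $\Gamma$ of positive measure can be partitioned, up to a null set, into pieces $\Gamma_0,\Gamma_1,\dots$ such that $\mu(\Gamma_j)=\beta(1-\beta)^j\mu(\Gamma)$ and all the points of $\Gamma_{j+1}$ precede those of $\Gamma_j$ in $\preceq_i$. We call this an \emph{$i$-cut}.

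Let $\omega\in\{1,\dots,N\}^T$. Starting from the whole space, perform at step $k$ an $\omega_k$-cut of every cell obtained so far. Almost every $v$ receives an address $w(v)\in\Omega$, and the distribution of $w(v)$ is $\mathbb P$. Let $F(w)$ be the mean of $a$ over the final cell with address $w$. Then
\[
b_k(\omega,v):=(\E_kF)(w(v))
\]
is the mean of $a$ over the cell that contains $v$ after $k$ steps. In particular, it depends on $\omega$ only through $\omega_1,\dots,\omega_k$.

Let $J_i=\{k\colon\omega_k=i\}$. If $k$ is the $m$-th element of $J_i$, put
\[
z_k(\omega,v)=\bigl(\sigma_m\E_k(\rho_mF)\bigr)(w(v)),
\]
where $\sigma_m$ and $\rho_m$ refer to $J=J_i$. This is a weighted mean of $a$ over the cell with address $(w_1(v),\dots,w_{k-1}(v),w_k(v)+1)$. All the points of that cell precede $v$ in $\preceq_i$, so $z_k(\omega,v)\in A_i(v)$. By Lemma~\ref{l:key}, H\"older's inequality, the cotype of $L_2(X)$ and the UMD property,
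\begin{equation}\label{e:cancel}
\begin{split}
\sum_{i=1}^N\int\Bigl\|\sum_{k\in J_i}(z_k-b_{k-1})\Bigr\|\,d\mu
&\leq CN^{1-1/q}\Bigl(\sum_{i=1}^N\Bigl\|\sum_{k\in J_i}d_kF\Bigr\|_2^q\Bigr)^{1/q}\\
&\leq CN^{1-1/q}\|F-\E_0F\|_2\leq CN^{1-1/q}.
\end{split}
\end{equation}

Now let $\omega$ be uniformly distributed, and put
\[
Y(\omega,v)=\frac1T\sum_{k=1}^Tb_{k-1}(\omega,v),\qquad\overline y(v)=\E_\omega Y(\omega,v).
\]
For fixed $v$, the event $\{\omega_k=i\}$ has probability $1/N$ and is independent of $b_{k-1}$. Hence, for every $i$,
\[
\overline y(v)=\frac NT\,\E_\omega\sum_{k\in J_i}b_{k-1}(\omega,v).
\]
Since $\E_\omega|J_i|=T/N$, the point $\frac NT\E_\omega\sum_{k\in J_i}z_k(\omega,v)$ is a convex combination of points of $A_i(v)$. So \eqref{e:cancel} gives
\begin{equation}\label{e:ybar}
\int\frac1N\sum_{i=1}^N\dist(\overline y(v),A_i(v))\,d\mu\leq C\,\frac{N^{1-1/q}}T .
\end{equation}

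It remains to approximate $\overline y$ using few points. Call an address \emph{short} if $\sum_kw_k\leq2BT$. There are $\binom{2BT+T}T\leq8^{BT}$ short addresses. Each $w_k$ has mean $B-1$ and variance less than $B^2$, so by Chebyshev's inequality the other addresses have total probability at most $1/T$. Let $Y'(\omega,v)$ equal $Y(\omega,v)$ if $w(v)$ is short, and a fixed point of $A$ otherwise. For each $\omega$, the function $Y'(\omega,\cdot)$ takes at most $8^{BT}+1$ values, and $\int\|Y-Y'\|\,d\mu\leq2/T$.

Choose $l\leq e^{CT}$ such that the right-hand side of \eqref{e:maurey}, with $n=l$, is at most $1/T$. By Fubini's theorem there are $\omega^1,\dots,\omega^l$ for which $y(v)=\frac1l\sum_jY'(\omega^j,v)$ satisfies $\int\|y-\overline y\|\,d\mu\leq3/T$. Thus \eqref{e:ybar} also holds for $y$, with a larger constant. Let $H$ be the set of values of the functions $Y'(\omega^j,\cdot)$, and put $y_u=\int_0^1y(u,s)\,ds\in\conv H$. By convexity, the mean over $u$ of $\frac1N\sum_i\dist(y_u,A_i(u))$ is at most $CN^{1-1/q}/T$. Markov's inequality completes the proof.
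\end{proof}

Next we pass from averages to all the indices and all the objectives.

\begin{lemma}\label{l:uniform}
Let $0<\epsilon\leq2$. For every configuration with $|U|\leq M$ there is $H\subset A$ such that each $u\in U$ is $\epsilon$-served by a point of $\conv H$, and
\[
\log|H|\leq C\,\Phi_q(N,\epsilon)+\lambda,\qquad\text{where }\lambda=\log(1+\log_2M).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:average}, delete the indices that satisfy \eqref{e:average}, and repeat. Deleting indices can only shrink the sets $A_i(u)$. So after at most $1+\log_2M$ rounds we have a set of at most $e^{CT+\lambda}$ points for which \eqref{e:average} holds for every $u$.

There are at most $8^N$ vectors $\alpha$ of $N$ nonnegative integers with sum $2N$. For each of them, carry out this construction for the list of $2N$ orders in which $\preceq_i$ is repeated $\alpha_i$ times. Let $H$ be the union of the resulting sets. For each $t\in\Sigma_N$ there is an $\alpha$ with $t_i\leq\alpha_i/N$ for all $i$, because $\sum_i\lceil Nt_i\rceil\leq2N$. Hence, by the minimax theorem, for every $u$
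\[
\min_{y\in\conv H}\max_i\dist(y,A_i(u))=\max_{t\in\Sigma_N}\min_{y\in\conv H}\sum_it_i\dist(y,A_i(u))\leq C\,\frac{N^{1-1/q}}T .
\]
Taking $T=\lceil CN^{1-1/q}/\epsilon\rceil$, we obtain a set with the required serving property and
\begin{equation}\label{e:few}
\log|H|\leq C\bigl(N+N^{1-1/q}/\epsilon\bigr)+\lambda .
\end{equation}
This proves the lemma if $N\leq\epsilon^{-q}$, since then $N\leq N^{1-1/q}/\epsilon$.

Let $N>\epsilon^{-q}$. Fix an integer $n$ with $\epsilon^{-q}\leq n\leq C\epsilon^{-q}$ for which the distance in Theorem~\ref{t:helly} is at most $\epsilon/4$. If $N\leq n$, then \eqref{e:few} suffices again. Otherwise apply \eqref{e:few}, with accuracy $\epsilon/2$, to each choice of $n$ of the orders, and let $H$ be the union of the sets obtained. Then
\[
\log|H|\leq n\log(eN/n)+Cn+\lambda\leq C\,\Phi_q(N,\epsilon)+\lambda .
\]
Given $u$, any $n$ of the compact convex sets
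\[
D_i=\{y\in\conv H\colon\dist(y,A_i(u))\leq\epsilon/2\}
\]
have a common point. By Theorem~\ref{t:helly}, some point is within $\epsilon/4$ of all of them. A point of $D_1$ nearest to it $\epsilon$-serves $u$.
\end{proof}

Finally we remove the convex hull. Using \eqref{e:maurey} with accuracy $\epsilon$ would multiply the exponent by a power of $1/\epsilon$. We use it with a fixed accuracy and iterate, an idea that comes from the duality theory of entropy numbers \cite{BPST}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Consider a problem with $N$ objectives. By Theorem~\ref{t:super} it has an $\epsilon/2$-Pareto set $U$ whose cardinality $M$ satisfies $\log M\leq C\epsilon^{-s}\log N$. For $\eta>0$, let $\kappa(\eta)$ be the least number such that, in every configuration with $N$ orders and at most $M$ indices, that many points of $A$ suffice to $\eta$-serve all the indices. Clearly $\kappa(\eta)=1$ for $\eta\geq2$.

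We first show that the problem has an $\epsilon$-Pareto set with at most $\kappa(\epsilon/2)$ points. For fixed $i$, the sets
\[
\{u\in U\colon\dist(u,L_i(x))\leq\epsilon/2\},\qquad x\in K,
\]
are totally ordered by inclusion. Choose a linear order $\preceq_i$ on $U$ for which they are initial segments, and put $a_u=u$. Then $A\subset K$. If $u$ $\epsilon/2$-dominates $x$, the convexity of $L_i(x)$ shows that all the points of $A_i(u)$ are within $\epsilon/2$ of $L_i(x)$. So a point of $A$ that $\epsilon/2$-serves $u$ also $\epsilon$-dominates $x$.

We claim that, with $\lambda$ as in Lemma~\ref{l:uniform},
\begin{equation}\label{e:rec}
\log\kappa(\eta)\leq C\bigl(\Phi_q(N,\eta)+\lambda\bigr)+\log\kappa(2\eta)\qquad(0<\eta<2).
\end{equation}
Indeed, given a configuration, take $H$ from Lemma~\ref{l:uniform} with accuracy $\eta/2$, and let $y_u\in\conv H$ be a point that $\eta/2$-serves $u$. By \eqref{e:maurey} there is an integer $l$, depending only on $X$, such that each $y_u$ is within $1/4$ of an average $z(u)$ of $l$ points of $H$. There are at most $|H|^l$ such averages.

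For each average $z$ that occurs, the points $4(y_u-z)$ with $z(u)=z$ form a configuration with the inherited orders. Choose $\kappa(2\eta)$ points of its convex hull that $2\eta$-serve its indices, and map them by $y\mapsto z+y/4$. The images lie in $A$. For each $u$ with $z(u)=z$, one of them is within $\eta/2$ of all the sets
\[
\conv\{y_{u'}\colon z(u')=z,\ u'\preceq_iu\},\qquad i=1,\dots,N.
\]
Every point of the $i$-th set is within $\eta/2$ of $A_i(u)$, since $A_i(u')\subset A_i(u)$ for $u'\preceq_iu$. So this image $\eta$-serves $u$. We have used at most $|H|^l\kappa(2\eta)$ points, and \eqref{e:rec} follows from \eqref{e:Phi}.

Iterating \eqref{e:rec} and using \eqref{e:Phi} again, we obtain
\[
\log\kappa(\epsilon/2)\leq C\,\Phi_q(N,\epsilon)+C\lambda\log(1/\epsilon).
\]
Put $\tau=1+\max\{0,\log(N\epsilon^q)\}$. Then $\lambda\leq C(\log(1/\epsilon)+\log N)\leq C\tau\log(1/\epsilon)$, while $\Phi_q(N,\epsilon)\geq\tau/\epsilon$. Hence the last term is also at most $C\,\Phi_q(N,\epsilon)$.
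\end{proof}

Uniform convexity of the space, which is the assumption in \cite{BE,DMMS}, is enough for Theorem~\ref{t:super}. It is not enough for Theorem~\ref{t:main}.

\begin{example}\label{e:uc}
For each $\theta\in(0,1)$ there is a uniformly convex space $X$ such that $\log Q_X(2,\epsilon)\geq c\,\epsilon^{-1/\theta}$ for $0<\epsilon\leq1/4$.
\end{example}

\begin{proof}
Take $x_k$ and $g_j$ from Lemma~\ref{l:dyadic}. On the complex span of the $x_k$, let $E_0$ be the space with norm $\|\sum_k\alpha_kx_k\|=\sum_k|\alpha_k|$, and let $E_1$ be the space with the Hilbert norm. Let $X_h=[E_0,E_1]_\theta$ be the complex interpolation space \cite{BL}. The vectors $x_k$ lie in its unit ball. The functional $g_j$ has norm at most $1$ on $E_0$ and at most $h$ on $E_1$, hence at most $h^\theta$ on $X_h$. So $(x_k)$ is $h^{-\theta}$-separated in $X_h$.

The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on $\ell_\infty^2(E_0)$ and $\sqrt2$ on $\ell_2^2(E_1)$. By interpolation, $X_h$ satisfies Clarkson's inequality
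\[
\|x+y\|^r+\|x-y\|^r\leq2^{r-1}\bigl(\|x\|^r+\|y\|^r\bigr),\qquad r=2/\theta .
\]
The $\ell_r$-sum $X$ of the spaces $X_h$, regarded as a real space, satisfies the same inequality and is therefore uniformly convex. It remains to apply Lemma~\ref{l:two} with $h=\lfloor(4\epsilon)^{-1/\theta}\rfloor$.
\end{proof}

\begin{remark}\label{r:convex}
The lower estimates do not depend on the use of discontinuous objectives. Each objective $f$ in the proof of Proposition~\ref{p:lower}, once transferred to $X$, has finitely many nonempty sublevel sets $D_1\subset\dots\subset D_M=K$. For $\gamma\geq1$ replace it by the continuous convex function
\[
\widetilde f(x)=\|x\|^2+\sum_{j=1}^M\gamma^j\dist(x,D_j).
\]
If $x\in D_j$, then $\widetilde f(x)\leq2M\gamma^{j-1}$. So $\widetilde f(z)\leq\widetilde f(x)$ implies $\dist(z,D_j)\leq2M/\gamma$. For large $\gamma$, every $\epsilon$-Pareto set of the new problem is thus a $2\epsilon$-Pareto set of the old one. If $X$ is uniformly convex, $\widetilde f$ is a \textit{U}-function with the small diameter property in the sense of \cite[Sections~2 and~3]{DMMS}. Hence, for such $X$ and $\epsilon\leq1/16$, the two-sided estimate of Theorem~\ref{t:main} remains valid when the objectives are required to be restrictions of such functions.
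\end{remark}

\end{document}
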